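# Linearity Tests with Auxiliary Tables: Perfect Solutions Do Not Determine Soundness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study tests that read several tables over $\mathbb F_p^n$ at linearly related positions and check one linear equation among the answers. The Gowers norm that governs such a test is usually predicted from its perfect solutions. Manners asked whether an elementary deduction about perfect solutions can always be turned into a polynomial inequality, valid at small acceptance advantage.

We show that it cannot, even qualitatively. For every prime $p$, all integers $r,t\ge2$ and every $\varepsilon>0$, we construct a test with $t$-wise independent queries and two properties. Its main table extends to a perfect solution if and only if it is affine. Yet every polynomial of degree at most $r$, used as the main table, extends to tables that pass with probability at least $1-\varepsilon$. In particular, the $U^r$ norm of the main table does not control the test.

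The test depends on $p,r,t,\varepsilon$ but not on $n$, and its auxiliary tables are indexed by tuples of vectors. When the queries are pairwise independent single vectors, known equidistribution theorems rule out such examples.

## 1 Introduction

Many probabilistically checkable proofs rest on a test of the following kind. The verifier has access to tables $g_0,\dots,g_k$, picks a random tuple $v$ of vectors in $\mathbb F_p^n$, and checks that
$$g_0(L_0v)=g_1(L_1v)+\dots+g_k(L_kv)\tag{1}$$
for fixed linear maps $L_j$. Samorodnitsky and Trevisan [16] analysed tests of this kind over $\mathbb F_2$ by means of Gowers norms. Guruswami and Raghavendra [9] extended the method to all prime fields, to prove Unique-Games hardness of MAX $k$-CSP. Their argument needs an inequality with a different function in each position [9, Theorem 7.1 and Remark 7.2], and then uses the norm of only one of these functions. This leads to a basic question: given the queries, which Gowers norm of one distinguished table must be large when the test accepts with noticeable advantage?

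The standard prediction comes from the *perfect solutions*, the tables that satisfy (1) for all $v$. If $g_0$ has degree at most $s$ in every perfect solution, one expects the $U^{s+1}$ norm to control the test. Tables with values in $\mathbb R/\mathbb Z$ must be allowed here, since non-classical polynomials are genuine obstructions.

Manners [14, Section 1.1] asked whether such predictions are always right. Suppose a functional equation has a consequence that can be deduced by elementary manipulations. Does the corresponding inequality hold with polynomial bounds, and can it be proved by repeated use of Cauchy–Schwarz?

In this work we give a negative answer in every positive characteristic (Theorem 3.1). We construct a test in which:

- $g_0$ is affine in every perfect solution, and this follows by adding up finitely many instances of (1);
- every polynomial $g_0$ of degree at most $r$ passes with probability at least $1-\varepsilon$, given suitable auxiliary tables.

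The parameters $r$ and $\varepsilon$ are arbitrary and are fixed before the test is built. Thus the degree of the perfect solutions, by itself, gives no bound on the order of the Gowers norm that is needed. Functions with correlation close to one also need not correlate with any perfect solution. The queries can be made $t$-wise independent, so the failure is not caused by a small group of correlated queries.

The source of the construction is already visible over $\mathbb F_2$. Put $H(a,b,a',b')=\sum_{i<j}a(i)b(i)a'(j)b'(j)$. Then
$$\sum_i a(i)b(i)a'(i)b'(i)=H(a,b,a',b')+H(a',b',a,b)+\langle a,b\rangle\langle a',b'\rangle .$$
On the diagonal $a'=a$, $b'=b$, the left side is the inner product, while the two $H$ terms cancel. Away from the diagonal, the last term is usually zero. So the left side is close to a form that vanishes on the diagonal, although it is far from vanishing there itself.

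Three further steps turn this into a test. An identity involving the Frobenius map makes the diagonal visible to random queries. Products with more factors make the error small. An induction on the number of constraints raises the degree from $2$ to $r$.

The resulting test is very large, and we do not optimize it. We claim no new approximability bound for MAX $k$-CSP.

### 1.1 Related Work

Gowers and Wolf [5] introduced true complexity and conjectured an algebraic description of it for systems of linear forms. For the conjecture over $\mathbb F_p^n$, see [6, 10, 11], and over the integers, see [8, 1]. Manners [14] proved polynomial bounds for the version that treats all positions together, and conjectured them for a single position.

These statements concern scalar linear forms. Our maps have matrix coefficients, so the example bears on the general question in [14, Section 1.1] and not on that conjecture. We do not use the formal framework of [14, Section 7]. Matrix coefficients are natural in PCPs: the predicates of Chan [4], for instance, are arbitrary pairwise independent subgroups.

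Lovett, Meshulam and Samorodnitsky [13] and Green and Tao [7] showed that classical polynomials do not account for all large Gowers norms. The missing functions were perfect solutions with values in $\mathbb R/\mathbb Z$, and Tao and Ziegler [18] proved that these suffice. Our example cannot be repaired in this way, because all $\mathbb R/\mathbb Z$-valued solutions are already allowed.

The closest earlier phenomenon is due to Milićević [15], who found a $4$-linear form over $\mathbb F_2$ that is symmetric up to bounded rank but far from every symmetric form. Splitting a tensor power into its diagonal and its cyclic orbits is the classical idea behind Steenrod's power operations [17]. We also use the linearity test of [3] and the random curves of [2].

### 1.2 Organization of the paper

Section 2 contains background, and Section 3 states the results. Section 4 develops a way of composing tests. Section 5 contains the main induction, and Section 6 completes the construction. The induction uses a lemma on products of linear forms, which is proved in Section 7 and Appendix A. Section 8 treats scalar queries.

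## 2 Preliminaries

Fix a prime $p$ and write $G=\mathbb F_p^n$ and $[r]=\{1,\dots,r\}$. The $i$th coordinate of $x\in G$ is $x(i)$. We identify $\mathbb F_p$ with $\frac1p\mathbb Z/\mathbb Z\subset\mathbb T=\mathbb R/\mathbb Z$, and put $e(\theta)=e^{2\pi i\theta}$.

An $a\times d$ matrix over $\mathbb F_p$ defines a map $G^d\to G^a$ for every $n$. Matrices with $d$ columns are *independent* if the matrix obtained by stacking them has full row rank. Equivalently, their values at a uniform $v\in G^d$ are independent and uniform.

### 2.1 Gowers uniformity norms

For $f:G\to\mathbb C$, let $\Delta_yf(x)=f(x+y)\overline{f(x)}$ and
$$\|f\|_{U^s}^{2^s}=\mathbb E_{x,y_1,\dots,y_s}\,\Delta_{y_1}\cdots\Delta_{y_s}f(x).$$
These norms increase with $s$ and are multiplicative under tensor products. A function $g:G\to\mathbb T$ has *degree less than $s$* if all its $s$-fold differences vanish, or equivalently if $\|e(g)\|_{U^s}=1$. In that case $|\mathbb E\,f\,e(-g)|\le\|f\|_{U^s}$ for every $f$. Functions of degree at most one are *affine*. Except in Section 8, "polynomial" means an ordinary polynomial over $\mathbb F_p$.

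Given matrices $L_0,\dots,L_k$, write $\Lambda(f_0,\dots,f_k)=\mathbb E_v\prod_jf_j(L_jv)$.

**Fact 2.1.** If the $L_j$ are pairwise independent and $|f_j|\le1$ for $j\ne i$, then $|\Lambda(f_0,\dots,f_k)|\le\|f_i\|_{U^k}$.

This is the usual generalized von Neumann inequality. Choose $T_j$ with $L_iT_j=I$ and $L_jT_j=0$, replace $v$ by $v+\sum_{j\ne i}T_jy_j$, and apply Cauchy–Schwarz in each $y_j$.

### 2.2 Coefficients and multi-affine functions

Every function $\mathbb F_p^N\to\mathbb F_p$ is given by a unique polynomial with individual degrees less than $p$. A *coefficient* of the function always means a coefficient of this reduced polynomial. Each coefficient is a linear combination of the values of the function.

A function $F:G^r\to\mathbb T$ is *multi-affine* if it is affine in each argument. It then has a unique decomposition $F=\sum_{B\subseteq[r]}F_B$, where $F_B$ depends only on $(z_b)_{b\in B}$ and is additive in each of these arguments. For $B\neq\emptyset$, the function $F_B$ is an $\mathbb F_p$-valued multilinear form. In particular, $F$ is $\mathbb F_p$-valued if $F(0)=0$.

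**Definition 2.2.** Let $S\subseteq[r]$. A function $F$ on $G^r$ is *$S$-null* if it is $\mathbb F_p$-valued and, for every $u\in G^r$, the coefficient of $\prod_{b\in S}\xi_b$ is zero in the function
$$\xi\in\mathbb F_p^S\longmapsto F\big((\xi_bu_b)_{b\in S},\,(u_b)_{b\notin S}\big).$$

For an $\mathbb F_p$-valued multi-affine $F$, this coefficient is $\sum_{B\supseteq S}F_B(u)$. Such an $F$ is therefore $S$-null exactly when $F_B=0$ for all $B\supseteq S$.

## 3 Linearity Tests and Their Perfect Solutions

Let $L_j$ be an $a_j\times d$ matrix for $0\le j\le k$, with $a_0=1$. The tables are functions $g_j:G^{a_j}\to\mathbb T$, and $g_0$ is the *main table*.

> **Linear Test** $(L_0,\dots,L_k)$
>
> - Pick $v\in G^d$ uniformly at random.
> - Accept if $g_0(L_0v)=\sum_{j=1}^kg_j(L_jv)$.

**Theorem 3.1.** For every prime $p$, all integers $r,t\ge2$ and every $\varepsilon>0$, there is a Linear Test over $\mathbb F_p$ in which any $t$ of the matrices are independent, and for which the following hold for every $n$.

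- **Completeness.** Every affine $g_0$ extends to tables that pass with probability $1$.
- **Perfect soundness.** If $\mathbb T$-valued tables pass with probability $1$, then $g_0$ is affine.
- **Failure of soundness.** Every polynomial $g_0:G\to\mathbb F_p$ of degree at most $r$ extends to $\mathbb F_p$-valued tables that pass with probability at least $1-\varepsilon$.

The proof occupies Sections 4–7. We first record two consequences.

**Corollary 3.2.** There is $\theta=\theta(p,r)<1$ such that, for this test and every $n\geq r$, there are functions $f_0,\dots,f_k$ of modulus one with
$$|\Lambda(f_0,\dots,f_k)|\ge1-2\varepsilon\qquad\text{and}\qquad\|f_0\|_{U^r}=\theta^{\lfloor n/r\rfloor}.$$
Moreover, $|\mathbb E\,f_0\,e(-g)|\le\theta^{\lfloor n/r\rfloor}$ whenever $g$ is the main table of a perfect solution.

*Proof.* Let $g_0$ be a sum of $\lfloor n/r\rfloor$ multilinear monomials of degree $r$ on disjoint sets of coordinates. Extend it by Theorem 3.1, and put $f_0=e(g_0)$ and $f_j=e(-g_j)$ for $j\geq1$. Then $\operatorname{Re}\Lambda\ge1-2\varepsilon$.

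Let $\theta$ be the $U^r$ norm of $e(x_1\cdots x_r)$ on $\mathbb F_p^r$. It is less than $1$, and multiplicativity gives the norm of $f_0$. The last claim holds because $g$ is affine. ∎

So for $\varepsilon<1/2$ the $U^r$ norm does not control $\Lambda$ at position $0$, although $U^k$ does by Fact 2.1. The next statement shows that perfect soundness nevertheless has a proof of the most elementary kind. Put
$$E(v)=g_0(L_0v)-\sum_{j\ge1}g_j(L_jv).$$

**Proposition 3.3.** For the test of Theorem 3.1 there are integers $c_1,\dots,c_M$ and $d\times2$ matrices $T_1,\dots,T_M$ with the following property. For all $n$, all tables, all $v\in G^d$ and all $y,y'\in G$, writing $x=L_0v$,
$$g_0(x+y+y')-g_0(x+y)-g_0(x+y')+g_0(x)=\sum_{i=1}^Mc_i\,E\big(v+T_i(y,y')\big).$$

*Proof.* Take $n=2$, and form the free abelian group with one generator for each entry of each table. Each $E(v)$ is an element of this group, and so is
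$$\beta=g_0(e_1+e_2)-g_0(e_1)-g_0(e_2)+g_0(0).$$
By perfect soundness, every homomorphism to $\mathbb T$ that kills all the $E(v)$ also kills $\beta$. Homomorphisms to $\mathbb T$ separate the points of any abelian group, so $\beta$ is an integer combination of the $E(v)$.

For general $n$, let $\iota:\mathbb F_p^2\to G$ send $e_1,e_2$ to $y,y'$. Apply the relation just found to the tables $z\mapsto g_j(L_jv+\iota z)$. ∎

In particular, rejection probability $\eta$ implies $\|e(g_0)\|_{U^2}^4\ge1-2M\eta$. The test is thus sound for sufficiently small rejection probabilities, and fails completely at rejection probability $\varepsilon$.

## 4 Composition of Tests

### 4.1 Schemes and shapes

**Definition 4.1.** A *scheme on $G^r$* is a finite list of matrices $L_j$, acting on an input $z\in G^r$ together with auxiliary variables $h\in G^{d}$. Consider the equation
$$F(z)=\sum_jg_j(L_j(z,h)).\tag{2}$$

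- The scheme *represents $F:G^r\to\mathbb T$ exactly* if some $\mathbb T$-valued tables $g_j$ satisfy (2) for all $z,h$.
- It *represents $F$ with error $\varepsilon$* if there are multilinear forms $g_j$ such that, for every $z$, (2) holds with probability at least $1-\varepsilon$ over $h$. Here $g_j$ has one argument for each row of $L_j$.

If $F$ is represented exactly, then so is $F-F(0)$.

**Definition 4.2.** A *shape* is a pair $(r,\mathcal S)$, where $\mathcal S$ is a family of subsets of $[r]$, each of size at least two. Let $\mathcal C(r,\mathcal S)$ be the set of $\mathbb F_p$-valued multi-affine functions on $G^r$ that are $S$-null for every $S\in\mathcal S$.

The shape is *realizable* if for every $\varepsilon>0$ there is a scheme, independent of $n$, such that for every $n$:

1. every exactly represented $F$ with $F(0)=0$ lies in $\mathcal C(r,\mathcal S)$;
2. every multilinear form on $G^r$ is represented with error $\varepsilon$.

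Our goal is to show that every shape is realizable.

We build larger schemes from copies of smaller ones. Each copy has private auxiliary variables, and its input is a *surjective* linear function of the variables that are not private to any copy.

Suppose such a composite represents a function exactly. Changing the private variables of one copy changes nothing else in (2). Hence the sum of the tables in that copy depends only on the input of the copy, for every value of that input. This sum is then a function that the smaller scheme represents exactly. We call it the *output* of the copy.

### 4.2 Two composition lemmas

**Lemma 4.3.** Let $(r,\mathcal S)$ be a shape. Suppose that for every $\varepsilon>0$ there is a scheme satisfying condition 2 of Definition 4.2, in which every exactly represented $F$ with $F(0)=0$ is $S$-null for all $S\in\mathcal S$. Then $(r,\mathcal S)$ is realizable.

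In particular, $(r,\emptyset)$ is realizable, with error zero.

*Proof.* For each $b\in[r]$, take new variables $u_b,u_b'$ and write
$$z_b=(z_b+u_b)+(z_b+u'_b)-(z_b+u_b+u'_b).$$
A multilinear form $F(z)$ expands into $3^r$ signed values of $F$. Use a copy of the given scheme for each value. The error is multiplied by at most $3^r$.

Suppose the composite represents $F$ exactly, with $F(0)=0$. Then $F(z)$ is the sum of the $3^r$ outputs. Setting all $u_b,u_b'$ to zero, and subtracting from each output its value at $0$, shows that $F$ is $S$-null for all $S\in\mathcal S$.

It remains to show that $F$ is multi-affine. Fix $b$ and all variables other than $z_b,u_b,u'_b$, and let $\varphi$ be $F$ as a function of $z_b$. Grouping the outputs gives an identity
$$\varphi(z)=A(z+u)+A'(z+u')+C(z+u+u').$$
Keep $z+u$ and $z+u'$ fixed, and replace $z$ by $z+y$. We get $\varphi(z+y)-\varphi(z)=C(c-y)-C(c)$, where $c=z+u+u'$ is arbitrary. So $\varphi$ is affine.

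For the last statement, start from the scheme $F(z)=g(z)$. ∎

**Lemma 4.4.** Let $M_j:G^d\to G^{r_j}$ be finitely many matrices, not necessarily surjective. Let $(r_j,\mathcal S_j)$ be realizable shapes, and let $\varepsilon>0$. There is a scheme on $G^d$ such that:

1. every exactly represented $\Phi$ with $\Phi(0)=0$ has the form $\sum_jF_j\circ M_j$ with $F_j\in\mathcal C(r_j,\mathcal S_j)$;
2. if the $F_j$ are multilinear forms, then $\sum_jF_j\circ M_j$ is represented with error $\varepsilon$.

*Proof.* For $\omega\in\{0,1\}^{r_j}$ and $y\in G^{r_j}$, put $\omega y=(\omega_by_b)_b$. For multilinear $F_j$ and any $u_j\in G^{r_j}$,
$$F_j(y)=\sum_\omega(-1)^{r_j-|\omega|}F_j(u_j+\omega y).$$
Take the $u_j$ as new auxiliary variables. For each $(j,\omega)$, use a copy of a scheme realizing $(r_j,\mathcal S_j)$, with input $u_j+\omega M_jv$. These inputs are surjective. If the errors of the copies are small enough, a union bound gives statement 2.

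For statement 1, let $\Psi_{j,\omega}$ be the output of a copy minus its value at $0$. It lies in $\mathcal C(r_j,\mathcal S_j)$. Set all $u_j=0$ and take $F_j(y)=\sum_\omega\Psi_{j,\omega}(\omega y)$. Setting arguments to zero preserves membership in $\mathcal C(r_j,\mathcal S_j)$, and the subtracted constants add up to $\Phi(0)=0$. ∎

Apply Lemma 4.4 with $v=(z,h)$, regard $h$ as auxiliary, and then apply Lemma 4.3. This gives the form in which we use the two lemmas.

**Corollary 4.5.** A shape $(r,\mathcal S)$ is realizable if, for every $\varepsilon>0$, there are matrices $M_j$ and realizable shapes $(r_j,\mathcal S_j)$, independent of $n$, such that the equation
$$F(z)=\sum_jF_j(M_j(z,h))\tag{3}$$
has the following two properties.

- **(C)** For every multilinear form $F$ there are multilinear forms $F_j$ such that, for every $z$, (3) holds with probability at least $1-\varepsilon$ over $h$.
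- **(S)** If (3) holds identically with $F_j\in\mathcal C(r_j,\mathcal S_j)$, then $F$ is $S$-null for all $S\in\mathcal S$.

## 5 Every Shape Is Realizable

### 5.1 Silent lists

Consider finitely many $\mathbb F_p$-valued variables, divided into blocks. Let $\gamma$ be a linear functional on the $\mathbb F_p$-valued functions of these variables.

A *list* is a finite sequence of linear forms, each in the variables of a single block. A *subproduct* is the product of a subsequence, possibly empty or complete. A list is *silent* if $\gamma$ vanishes on all its subproducts.

The next lemma is the algebraic core of the construction. It is proved in Section 7.

**Lemma 5.1.** Let $S$ be a finite set with $|S|\ge2$, and let $q>1$ be a power of $p$. There are blocks of variables indexed by $S$, and a functional $\gamma$, with the following properties. Block $b$ contains, among others, distinct variables $\xi_b,\zeta_{b,1},\dots,\zeta_{b,q}$, and:

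**(a)** On functions of the $\xi_b$ alone, $\gamma$ is the coefficient of $\prod_b\xi_b$. On functions of the $\zeta_{b,s}$ alone, it is the coefficient of $\prod_{b,s}\zeta_{b,s}$.

**(b)** The function $\prod_b\xi_b-\prod_{b,s}\zeta_{b,s}$ is a linear combination of products of silent lists.

We call the list of all the $\zeta_{b,s}$ the *special list*.

### 5.2 Disjoint constraints

**Theorem 5.2.** If the sets in $\mathcal S$ are pairwise disjoint, then $(r,\mathcal S)$ is realizable.

*Proof.* We use induction on $m=|\mathcal S|$, for all $r$ at once. The case $m=0$ is Lemma 4.3.

Let $\mathcal S=\{S_1,\dots,S_m\}$ with $m\geq1$, and let $U=S_1\cup\dots\cup S_m$. Write $w=(z_b)_{b\notin U}$. Given $\varepsilon$, choose a power $q>1$ of $p$ with $(1-1/p)^q\le\varepsilon$.

Apply Lemma 5.1 to each $S_l$, obtaining variables and a functional $\gamma_l$. To each scalar variable $\vartheta$ attach a $G$-valued variable $\hat\vartheta$. We take $\hat\xi_b=z_b$, and the remaining $G$-valued variables make up $h$. A linear form $\ell$ in block $b(\ell)$ gives a $G$-valued form $\hat\ell$.

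Each term of (3) will be specified by lists $\Pi_1,\dots,\Pi_m$, one for each $S_l$. Each list is special or silent, and **at least one is silent**. The arguments of $F_j$ are the forms $\hat\ell$ from these lists, followed by one or $q$ copies of $w$.

The family $\mathcal S_j$ has one set for each special list, consisting of the positions that this list occupies. It has at most $m-1$ sets, and they are disjoint. So $(r_j,\mathcal S_j)$ is realizable by induction. We verify the two conditions of Corollary 4.5.

**Condition (C).** Write a multilinear form as
$$F(z)=\sum_{I:U\to[n]}c_I(w)\prod_{b\in U}z_b(I(b)),$$
where each $c_I$ is multilinear in $w$. For a fixed $I$, substitute $\hat\vartheta(I(b))$ for every variable $\vartheta$ of block $b$ in Lemma 5.1(b). Multiply the resulting identities over $l=1,\dots,m$, multiply by $c_I(w)$, and sum over $I$.

Each choice of lists contributes a multiple of
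$$\sum_Ic_I(w)\prod_{l=1}^m\prod_{\ell\in\Pi_l}\hat\ell\big(I(b(\ell))\big),$$
which is a multilinear form in the $\hat\ell$ and $w$. All these terms are of the permitted kind, except the one in which every list is special. That term is
$$F^*(\hat\zeta,w)=\sum_Ic_I(w)\prod_{s=1}^q\prod_{b\in U}\hat\zeta_{b,s}(I(b)).$$

Put $\hat\zeta_s=(\hat\zeta_{b,s})_{b\in U}$, and compare $F^*$ with
$$R=\prod_{s=1}^qF(\hat\zeta_s,w)=\sum_{I_1,\dots,I_q}\ \prod_{s=1}^q\Big(c_{I_s}(w)\prod_{b\in U}\hat\zeta_{b,s}(I_s(b))\Big).\tag{4}$$
Since $c^q=c$ in $\mathbb F_p$, the constant sequences $I_1=\dots=I_q$ contribute exactly $F^*$. The other sequences fall into orbits under cyclic shift. The size of each such orbit divides $q$ and exceeds $1$, so it is divisible by $p$.

Choose one representative from each of these orbits. For $0\le a<q$, let $H_a(\hat\zeta,w)$ be the sum of the terms of (4) over the representatives whose orbits have more than $a$ elements. Then $\sum_aH_a=0$. If $\sigma$ shifts the index $s$ cyclically, we obtain
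$$R-F^*=\sum_aH_a(\sigma^a\hat\zeta,w)=\sum_a\big(H_a(\sigma^a\hat\zeta,w)-H_a(\hat\zeta,w)\big).\tag{5}$$
Each $H_a$ is a multilinear form in $\hat\zeta$ and $q$ copies of $w$.

Factor $\sigma^a$ into transpositions, each exchanging two variables of the same block, and telescope. This writes (5) as a sum of a fixed number of expressions $H(\hat\zeta',\hat\zeta'')-H(\hat\zeta'',\hat\zeta')$. Here $H$ is multilinear, $\zeta'$ and $\zeta''$ lie in the same block, and the other arguments are suppressed. By bilinearity,
$$H(\hat\zeta',\hat\zeta'')-H(\hat\zeta'',\hat\zeta')=H(\hat\zeta',\hat\zeta')-H(\hat\zeta'',\hat\zeta'')-H(\hat\zeta'+\hat\zeta'',\hat\zeta'-\hat\zeta'').$$

In each term on the right, one special list has had its pair $(\zeta',\zeta'')$ replaced by
$$(\zeta',\zeta'),\qquad(\zeta'',\zeta'')\qquad\text{or}\qquad(\zeta'+\zeta'',\zeta'-\zeta'').$$
No subproduct of the modified list has a monomial containing both $\zeta'$ and $\zeta''$. By Lemma 5.1(a), that list is silent. So these terms are also of the permitted kind.

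We have obtained an identity
$$F(z)=R+\sum_jF_j(M_j(z,h)),$$
in which the matrices $M_j$ and the shapes do not depend on $F$ or $n$. For fixed $z$, the $q$ factors of $R$ are independent. Each is linear in a uniform vector $\hat\zeta_{b,s}$, and so vanishes with probability at least $1/p$. Hence $\Pr[R\ne0]\le(1-1/p)^q\le\varepsilon$.

**Condition (S).** Suppose (3) holds identically with $F_j\in\mathcal C(r_j,\mathcal S_j)$. Then $F$ is $\mathbb F_p$-valued. Fix $l$ and $u\in G^r$.

For every variable $\vartheta$ in a block $b\in S_l$, substitute $\hat\vartheta=\vartheta u_b$. Put $z_b=u_b$ for $b\notin S_l$, and set the remaining auxiliary variables to zero. Both sides of (3) are now functions of the scalar variables of $S_l$, and we apply $\gamma_l$.

On the left we get the coefficient in Definition 2.2, by Lemma 5.1(a). On the right, each $F_j$ is multi-affine, so it becomes a linear combination of the subproducts of its list $\Pi_l$.

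- If $\Pi_l$ is silent, then $\gamma_l$ kills all these subproducts.
- If $\Pi_l$ is special, then $\gamma_l$ kills the proper subproducts. The complete product has coefficient zero, because $F_j$ is null on the positions of this list.

So $F$ is $S_l$-null. Corollary 4.5 completes the induction. ∎

### 5.3 Overlapping constraints

**Theorem 5.3.** Every shape is realizable.

*Proof.* We split each argument into additive shares. For $b\in[r]$, take an auxiliary variable $z_{b,S}$ for every $S\in\mathcal S$ containing $b$. Put $z_{b,*}=z_b-\sum_Sz_{b,S}$.

Let $\chi$ range over the ways of choosing one share $z_{b,\chi(b)}$ of each $z_b$. For (3) we take
$$F(z)=\sum_\chi F_\chi\big(z_{1,\chi(1)},\dots,z_{r,\chi(r)}\big),\qquad
\mathcal S_\chi=\{S\in\mathcal S:\chi(b)=S\text{ for all }b\in S\}.$$
The sets in $\mathcal S_\chi$ are disjoint, so $(r,\mathcal S_\chi)$ is realizable by Theorem 5.2. Condition (C) holds without error, with $F_\chi=F$.

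For (S), fix $S\in\mathcal S$ and $u\in G^r$. Put $z_b=z_{b,S}=\xi_bu_b$ for $b\in S$, and $z_b=u_b$ for $b\notin S$. Set all other auxiliary variables to zero. If $S\notin\mathcal S_\chi$, the term $F_\chi$ is independent of some $\xi_b$. If $S\in\mathcal S_\chi$, then $F_\chi$ is $S$-null. In both cases the coefficient of $\prod_{b\in S}\xi_b$ vanishes. ∎

## 6 Construction of the Test

*Proof of Theorem 3.1.* For $1\le a\le r$, let $\mathcal P_a$ be the family of all two-element subsets of $[a]$. By Section 2.2, every function in $\mathcal C(a,\mathcal P_a)$ is affine on $G^a$.

Apply Lemma 4.4 to the shapes $(a,\mathcal P_a)$ and the diagonal maps $x\mapsto(x,\dots,x)\in G^a$. For $a=1$, use the error-free scheme of Lemma 4.3. We obtain a scheme on $G$,
$$g_0(x)=\sum_jg_j(N_j(x,h)),\tag{6}$$
with three properties.

- If $g_0$ is represented exactly, then $g_0-g_0(0)$ is a sum of affine functions. So $g_0$ is affine.
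- Every linear $g_0$ is represented with error zero.
- Every polynomial of degree at most $r$ without constant term is represented with error $\varepsilon$. Indeed, it equals $\sum_{a=1}^rF_a(x,\dots,x)$ for suitable multilinear forms $F_a$.

It remains to make the queries independent. Let $D$ be the largest number of rows of any $N_j$, and put $\nu=tD+1$. Pad every $N_j$ with zero rows, so that it maps into $G^\nu$. Let $K$ be the field with $p^\nu$ elements, and identify $G^\nu$ with $K^n$. Multiplication by an element of $K$ is then a $\nu\times\nu$ matrix over $\mathbb F_p$ acting on $G^\nu$.

For each $j$, take new variables $u_{j,1},\dots,u_{j,t}\in G^\nu$. The final test has one table for each pair $(j,\lambda)$ with $\lambda\in K\setminus\{0\}$, and it checks
$$g_0(x)=\sum_j\sum_{\lambda\ne0}g_{j,\lambda}\Big(N_j(x,h)+\sum_{i=1}^t\lambda^iu_{j,i}\Big).\tag{7}$$

**Independence.** Fix $x$ and $h$. By the Vandermonde determinant, any $t$ queries with the same $j$ are independent and uniform. Different values of $j$ use different variables $u_{j,i}$. Hence any $t$ queries in (7), possibly including $x$, are independent and uniform.

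**Perfect soundness.** Setting all $u_{j,i}=0$ turns a perfect solution of (7) into an exact representation in (6). So $g_0$ is affine.

**Completeness and failure of soundness.** The multilinear forms $g_j$ supplied for (6) are polynomials of degree at most $D$. For any $y\in G^\nu$, the function
$$\lambda\mapsto g_j\Big(y+\sum_i\lambda^iu_{j,i}\Big)$$
is a polynomial on $K\cong\mathbb F_p^\nu$ of degree at most $tD<\nu(p-1)$. Its sum over $K$ is therefore zero.

Taking $g_{j,\lambda}=-g_j$ thus makes the right sides of (6) and (7) equal for all values of the variables. A constant term in $g_0$ can be added to any one auxiliary table. This proves both remaining statements, since an affine $\mathbb T$-valued function is a constant plus a linear form. ∎

## 7 Products of Linear Forms and the Frobenius Map

We now prove Lemma 5.1. Write $f\equiv f'$ if $f-f'$ is, as a function, a linear combination of products of silent lists.

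Call a list a *unit* if $\gamma$ vanishes on its proper subproducts and equals $1$ on its complete product. The *type* of a list records how many of its forms lie in each block.

The following identity lengthens a unit list by $p-1$ forms. It is proved in Appendix A.

**Lemma 7.1.** Take two blocks $x_0,\dots,x_p$ and $y_0,\dots,y_p$. Let $\gamma_0(f)$ be the sum of the coefficients of $x_0y_0,\dots,x_py_p$ in $f$. Then the lists
$$(x_0,\ y_0)\qquad\text{and}\qquad(x_0+x_1,\ \dots,\ x_0+x_p,\ y_0-y_1-\dots-y_p)$$
are units for $\gamma_0$, and their products are congruent.

*Proof of Lemma 5.1.* We divide the variables into disjoint *components*, each of which may meet several blocks. Component $i$ carries a functional $\gamma^{(i)}$ with $\gamma^{(i)}(1)=0$. Define
$$\gamma(f)=\sum_i\gamma^{(i)}(f|_i),$$
where $f|_i$ is obtained by setting the variables outside component $i$ to zero. On functions of a single component, $\gamma$ agrees with that component's functional.

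**Transfer between components.** Let $(\ell_1,\dots,\ell_a)$ and $(\ell'_1,\dots,\ell'_a)$ be units of the same type in different components. Order them so that $\ell_c$ and $\ell'_c$ lie in the same block. We claim that $\prod_c\ell_c\equiv\prod_c\ell'_c$.

Call a list *mixed* if it picks $\ell_c$ or $\ell_c'$ for each $c$, using both kinds. Mixed lists are silent. Indeed, a subproduct using both kinds restricts to zero on every component, and a subproduct using one kind is a proper subproduct of a unit.

The list
$$(\ell_1-\ell_1',\ \ell_2+\ell'_2,\ \dots,\ \ell_a+\ell'_a)$$
is silent too. On a proper subproduct both components contribute $0$, and on the complete product they contribute $1$ and $-1$. Its product is $\prod_c\ell_c-\prod_c\ell'_c$ plus a signed sum of mixed products. This proves the claim.

**The chain of components.** The first component consists of the $\xi_b$, and its functional is the coefficient of their product. The last consists of the $\zeta_{b,s}$, with the analogous functional. This gives statement (a). These two lists of variables are units, of types $(1,\dots,1)$ and $(q,\dots,q)$.

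Since $p-1$ divides $q-1$, we can pass from the first type to the second in steps, each adding $p-1$ to one entry. For a step from type $\mathbf a$ that increases entry $b$, we introduce a new component as follows.

Put variables $x_0,\dots,x_p$ in block $b$, and $y_0,\dots,y_p$ in another block. This is where $|S|\ge2$ is used. Add variables $\tau_1,\dots,\tau_c$, in suitable blocks, so that $(x_0,y_0,\tau_1,\dots,\tau_c)$ has type $\mathbf a$. The functional of the component is the sum over $i$ of the coefficients of $x_iy_i\tau_1\cdots\tau_c$.

Appending $\tau_1,\dots,\tau_c$ to a list in the $x$ and $y$ variables preserves both silent lists and units. By Lemma 7.1, the new component contains units of the old and the new type whose products are congruent.

Alternating these congruences with transfers between consecutive components gives $\prod_b\xi_b\equiv\prod_{b,s}\zeta_{b,s}$. This is statement (b). ∎

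## 8 Tests with Scalar Queries

In this section we show that Theorem 3.1 needs matrices with more than one row. The argument is the regularity method of Hatami, Hatami and Lovett [10], stated in terms of perfect solutions. It applies, for example, to the queries of the affine subspace test of [9].

We use the following consequence of [10, Corollaries 2.13 and 3.5, Theorem 3.7]. Given $p$, $k$, $\eta>0$ and a function $\kappa:\mathbb N\to(0,1]$, there is $C_0$ with the following property. For any $f_0,\dots,f_k:G\to\mathbb C$ bounded by $1$, there are $C\le C_0$ non-classical polynomials $P_i:G\to p^{-k}\mathbb Z/\mathbb Z$ such that:

- the conditional expectations $f'_j$ of $f_j$ given $(P_1,\dots,P_C)$ satisfy $\|f_j-f_j'\|_{U^{k+1}}\le\eta$;
- for any scalar linear forms $L_j$ and integers $\lambda_{ij}$, the function $Q(v)=\sum_{i,j}\lambda_{ij}P_i(L_jv)$ either vanishes identically or satisfies $|\mathbb E\,e(Q)|\le\kappa(C)$.

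**Proposition 8.1.** Let $L_0,\dots,L_k$ be pairwise independent scalar linear forms over $\mathbb F_p$. Suppose that, for every $n$, every $\mathbb T$-valued perfect solution has $g_0$ of degree at most $s$. Then for every $\varepsilon>0$ there is $\delta>0$, independent of $n$, such that all functions $f_j$ bounded by $1$ with $\|f_0\|_{U^{s+1}}\le\delta$ satisfy $|\Lambda(f_0,\dots,f_k)|\le\varepsilon$.

*Proof.* Take $\eta=\varepsilon/(3(k+1))$ and $\kappa(C)=\varepsilon/(6p^{kC(k+2)})$, and write $\kappa=\kappa(C)$. By Fact 2.1, replacing all $f_j$ by $f'_j$ changes $\Lambda$ by at most $\varepsilon/3$.

The $P_i$ generate a group $\Gamma$ of order $N\le p^{kC}$. Fourier expansion on the dual of $\Gamma$ gives
$$f'_j=\sum_{Q\in\Gamma}c_{j,Q}\,e(Q),\qquad|c_{j,Q}|\le1.$$
By the second property above, $|c_{0,Q}-\mathbb E\,f_0\,e(-Q)|\le N\kappa$.

Expand $\Lambda(f'_0,\dots,f'_k)$ into $N^{k+1}$ terms, indexed by $(Q_0,\dots,Q_k)$. If $\sum_jQ_j(L_jv)$ does not vanish identically, the term has size at most $\kappa$. Otherwise $Q_0$ is the main table of a perfect solution. It then has degree at most $s$, and the term has size at most $\delta+N\kappa$. Therefore
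$$|\Lambda(f_0,\dots,f_k)|\le\varepsilon/3+N^{k+1}(\delta+N\kappa).$$
This is at most $\varepsilon$ for $\delta=\varepsilon/(3p^{kC_0(k+1)})$. ∎

For general matrices, we do not know an effective criterion for the true complexity at one position in fixed characteristic. By Theorem 3.1, it cannot be the largest degree of the main table in a perfect solution.

## A Proof of Lemma 7.1

Recall that coefficients refer to reduced polynomials, obtained using $x^p=x$ (see [12]). Write $x_B=\prod_{s\in B}x_s$ for $B\subseteq[p]$. We use three families of silent lists.

**First family.** If a monomial $X$ in the $x$ variables does not contain $x_i$, then the factors of $Xy_i$ form a silent list. So $Xy_i\equiv0$.

**Second family.** Let $|B|=p-j$ with $1\le j\le p-1$. Let $s\in[p]\setminus B$ and $\mu\in\mathbb F_p$. The factors of
$$x_B\,(x_0+\mu x_s)^j\,(\mu y_0-y_s)\tag{8}$$
form a silent list. To see this, note that a subproduct with nonzero $\gamma_0$ must use the last factor and no factor of $x_B$. It is then $(x_0+\mu x_s)^i(\mu y_0-y_s)$ with $i<p$, which is already reduced. Only $i=1$ can contribute, and it gives $\mu-\mu=0$.

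Regard (8) as a function of $\mu$. Its coefficient of $\mu$ is a linear combination of its values, and so is congruent to zero. This coefficient is
$$x_B\big(x_0^jy_0-j\,x_0^{j-1}x_sy_s\big),$$
with the extra term $x_Bx_s^{p-1}y_0$ when $j=p-1$. The extra term belongs to the first family. Summing over the $j$ choices of $s$ and dividing by $j$ gives
$$x_B\Big(x_0^jy_0-\sum_{s\in[p]\setminus B}x_0^{j-1}x_sy_s\Big)\equiv0\qquad(1\le j\le p-1).\tag{9}$$

**Third family.** For distinct $s,s'\in[p]$, the factors of $x_0^{p-1}(x_s+x_{s'})(y_s-y_{s'})$ form a silent list. Subproducts containing $x_0$ contribute nothing, and $\gamma_0\big((x_s+x_{s'})(y_s-y_{s'})\big)=0$.

Modulo the first family, this shows that the $p$ functions $x_0^{p-1}x_sy_s$ are congruent to one another. Hence
$$\sum_{s\in[p]}x_0^{p-1}x_sy_s\equiv0.\tag{10}$$

Now expand the product in the lemma, and discard the terms of the first family. With $j=p-|B|$, we get
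$$\prod_{s=1}^p(x_0+x_s)\cdot\Big(y_0-\sum_{s=1}^py_s\Big)\equiv\sum_{B\subsetneq[p]}x_B\Big(x_0^jy_0-\sum_{s\in[p]\setminus B}x_0^{j-1}x_sy_s\Big).$$
By (9), every nonempty $B$ contributes zero. By (10), the term $B=\emptyset$ is congruent to $x_0^py_0$, which equals $x_0y_0$ as a function. This proves the congruence.

The list $(x_0,y_0)$ is clearly a unit. The complete product of the other list has $\gamma_0=1$, by the congruence. A proper subproduct with nonzero $\gamma_0$ must contain the $y$ factor, and so has fewer than $p$ factors in the $x$ variables. It is then already reduced, so it must have exactly one such factor. Finally,
$$\gamma_0\big((x_0+x_s)(y_0-y_1-\dots-y_p)\big)=1-1=0.$$
So the second list is a unit as well. ∎
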